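# Instance-sensitive Top-$k$ Exploration in Random-order Streams: A Nearly Tight Pass–Memory–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In streaming multi-armed bandits, $n$ arms arrive one by one, and an arm can be pulled only on arrival or while it is stored. Assadi and Wang [NeurIPS 2022] showed that single-pass algorithms generally cannot find the best arm with an instance-sensitive number of pulls. They also found an exception, up to an additive term: the order is random, and the instance complexity and the top gap are known.

We determine what random order and a known bound $H$ on the instance complexity allow for **every rank** $k\le\lceil n/2\rceil$. Memory counts stored arms only, and the task is to find the top $k$ arms or just the $k$-th best arm. Up to polylogarithmic factors in $n$, the task can be solved with $P$ passes, $m$ stored arms and $R\cdot H$ pulls if and only if

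$$(R+m)\cdot R^{\,1-2^{1-P}}\ \gtrsim\ k^{1/2^P}.$$

The lower bound holds for every $H\ge 384(P+1)n$. Thus a single pass must pay about $\sqrt k$ in either memory or sample overhead. For the median arm, polylogarithmic memory and overhead take $\Theta(\log\log n)$ passes.

## 1 Introduction

Pure exploration in multi-armed bandits (MABs) asks to identify the arms with the highest mean rewards using few pulls. With random access to the arms, the cost is governed by the INST-complexity $\sum_i 1/\Delta_i^2$, where $\Delta_i$ is the distance of arm $i$ from the decision boundary [6]. This can be smaller than the worst-case bound by a factor of order $n$.

Assadi and Wang [1] introduced the streaming model. They showed that, given the smallest gap, one pass and very little memory attain the worst-case bound. Their later work [2] showed that the instance-sensitive bound behaves differently. A single pass with small memory cannot attain it, even when all gaps are known, or when the top gap is known and the order is random. Their one positive result combines *random order* with *knowledge of the INST-complexity* and of the top gap $\Delta_{[2]}$. It finds the best arm at instance-sensitive cost, plus an additive term polynomial in $1/\Delta_{[2]}$ and $\log n$.

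That algorithm relies on a property of the maximum: an arm that loses to a better arm is never needed again. For other ranks, the status of an arm depends on *how many* better arms exist, and this count is incomplete until the pass ends. This leads to the following question.

> *In a random-order stream of known INST-complexity, how many passes, stored arms and pulls does it take to find the top $k$ arms, or the $k$-th best arm?*

### 1.1 Our Contributions

We answer the question up to polylogarithmic factors. Throughout, $k\le\lceil n/2\rceil$, the order is uniformly random, and the algorithm is given an upper bound $H$ on the INST-complexity. An algorithm with at most $RH$ pulls has *overhead* $R\ge1$. Define

$$\Phi_P(R,m):=(R+m)\cdot R^{\,1-2^{1-P}}.$$

> **Result 1** (Theorem 1). For $H\ge384(P+1)n$, every $P$-pass algorithm for either task with memory $m$, overhead $R$ and success probability $2/3$ has $\Phi_P(R,m)=\Omega(k^{1/2^P}/P^{12})$.

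> **Result 2** (Theorem 2). If $\Phi_P(R,m)\ge k^{1/2^P}$, both tasks can be solved with probability $1-\delta$ using $P$ passes, memory $O(m\log(n/\delta))$ and overhead $O(R\log^3(n/\delta))$.

Since $k^{1/2^P}\le2$ once $P\ge\log_2\log_2k$, the factor $P^{12}$ costs only a power of $\log\log k$. The two ends of the trade-off are as follows, up to polylogarithmic factors in $n$.

| Passes | Optimal overhead with polylogarithmic memory | Optimal memory with polylogarithmic overhead |
|---|---|---|
| $1$ | $k^{1/2}$ | $k^{1/2}$ |
| $2$ | $k^{1/6}$ | $k^{1/4}$ |
| $3$ | $k^{1/14}$ | $k^{1/8}$ |
| $P$ | $k^{1/(2^{P+1}-2)}$ | $k^{1/2^P}$ |

Three consequences stand out.

- **The assumptions of [2] do not suffice for large ranks.** With random order and known complexity, a single pass still pays about $\sqrt k$. This holds even when the output is one index.
- **One pass has a sharp memory threshold.** About $\sqrt k$ stored arms give polylogarithmic overhead. With noticeably fewer, the overhead is about $\sqrt k$, as if no arm could be stored.
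- **Extra passes help doubly exponentially.** For $k\ge\log n$, the number of passes needed for polylogarithmic memory and overhead is $\log_2(\log k/\log\log n)\pm O(1)$ (Corollary 6.1).

To our knowledge, the best previous instance-sensitive bounds for general $k$ and small memory come from simulating batched algorithms [10]. These have overhead about $n^{1/P}$ and need roughly $\log n$ passes to make it polylogarithmic.

### 1.2 Our Techniques

**Lower bound.** The arms are arranged in a tree. Each node owns many arms, each slightly above or slightly below a reference value. The number of high arms selects the child that contains the $k$-th best arm. The algorithm can afford to examine any single node completely, but not all the children of a node. Random order keeps part of the current node out of reach for almost a full pass. During this time the algorithm does not know which child to examine, so it descends only one level per pass.

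**Upper bound.** The algorithm maintains a window of thresholds that might separate the top $k$ arms from the rest. It removes a threshold if the wrong number of arms lie above it, which contradicts random order. It also removes a threshold if too many arms lie near it, which contradicts the bound $H$. The first test controls the arms inside the window. The second controls clusters of nearly tied arms at its ends.

### 1.3 Related Work

**Streaming MABs.** Worst-case bounds for top-$k$ exploration appear in [1, 9]. Jin et al. [9] use a single-arm memory and, as we do, record indices for free. For the best arm in adversarial order, instance-sensitive bounds take about $\log(1/\Delta_{[2]})$ passes without side information [3, 9], and about $\log n$ passes given $\Delta_{[2]}$ [12].

**Noiseless selection.** Munro and Paterson [13] found the $\sqrt n$ memory threshold for the median in one random-order pass; see [14] for general $k$. With polylogarithmic space, $\Theta(\log\log n)$ passes are necessary and sufficient [7, 8]. Our shrinking window comes from this line of work. Those algorithms compare values exactly, whereas one comparison of two arms can cost more than our whole budget. Those lower bounds restrict stored values or bits, which are free in our model.

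**Collaborative learning.** The closest work is by Karpov, Zhang and Zhou [11], who proved doubly logarithmic round bounds for top-$k$ identification by $K$ communicating agents. The hierarchical instance in which a count selects a sub-instance is their idea, and Section 4 adapts it. Their lower bound uses that no agent can afford to learn a count alone. A streaming algorithm can afford this and is fully adaptive, so we need a different argument, based on arrival times and memory. Their algorithm needs $O(\log K)$ further rounds, a term that becomes logarithmic in $n$ when each agent holds few arms.

## 2 Preliminaries

**The model.** There are $n\ge2$ arms with independent rewards in $[0,1]$ and means $\mu_i$. The sorted means are $\mu_{[1]}\ge\dots\ge\mu_{[n]}$. The arms arrive in a uniformly random order, the same in every pass. An algorithm with memory $m$ can pull the arriving arm and up to $m$ stored arms. An arm that is not stored is unavailable until it arrives again. Indices and past observations are kept for free. Bounds on pulls and memory hold on every run.

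**The tasks.** Fix $1\le k\le\lceil n/2\rceil$. Larger ranks reduce to this range by replacing each reward $x$ with $1-x$.

- *Top-$k$ identification.* Assuming $\mu_{[k]}>\mu_{[k+1]}$, output the set $\mathrm{TOP}$ of the $k$ best arms. Let $\Delta_i=\mu_i-\mu_{[k+1]}$ for $i\in \mathrm{TOP}$ and $\Delta_i=\mu_{[k]}-\mu_i$ otherwise. The INST-complexity is $H_{\rm top}(k)=\sum_i\Delta_i^{-2}$.
- *Selection.* Assuming exactly one arm $\mathrm{arm}^*$ has mean $\mu_{[k]}$, output it. The INST-complexity is $H_{\rm sel}=\sum_{i\ne \mathrm{arm}^*}(\mu_i-\mu_{[k]})^{-2}$.

The algorithm receives $n$, $k$ and an upper bound $H$ on the INST-complexity of its task. Comparing the sums term by term, and charging $\mathrm{arm}^*$ to its neighbor across the boundary, gives

$$H_{\rm top}(k)\le 2H_{\rm sel},\qquad H_{\rm top}(k-1)\le 2H_{\rm sel}\quad(k\ge2).\tag{1}$$

We use two standard concentration bounds. The second is Bernstein's inequality, which extends to sampling without replacement by [5, Theorem 4].

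**Proposition 2.1** ([5]). *The average of $t$ independent $[0,1]$-valued variables is within $\varepsilon$ of its expectation with probability at least $1-2e^{-2t\varepsilon^2}$.*

**Proposition 2.2.** *Let $A\subseteq[n]$ be fixed, let $S$ be a uniformly random $t$-subset of $[n]$, and let $y=|A|t/n$. With probability at least $1-2e^{-L}$, we have $\big||A\cap S|-y\big|\le\sqrt{2Ly}+L$.*

## 3 The Hidden Count Lemma

Let $N$ be even, and let $b,M$ be positive integers with $bM\le\sqrt N/3$. Let $\mathrm{COUNT}(N,b,M)$ be the uniform distribution over those $\sigma\in\{+,-\}^N$ that have exactly $N/2-cM$ plus signs for some $c\in\{0,\dots,b-1\}$. We call $c$ the *pointer* of $\sigma$.

A *reader* is a deterministic procedure, defined on all of $\{+,-\}^N$, that adaptively reads entries and then outputs a list of values. The next lemma plays the role that the arm trapping lemma plays in [2].

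**Lemma 3.1.** *Let $u>0$, and consider a reader whose list always has at most $s$ values. For $\sigma\sim\mathrm{COUNT}(N,b,M)$,*

$$\Pr(\text{at least $u$ entries are unread, and the list contains the pointer})\le\frac{2s}{b}\sqrt{\frac Nu}.$$

*Proof.* First let $\sigma$ be uniform on $\{+,-\}^N$, and let $Z$ be its number of plus signs. Condition on a transcript that leaves at least $u$ entries unread. These entries are still uniform, so $Z$ takes any given value with probability at most $1/\sqrt u$. Hence the probability that at least $u$ entries are unread and $Z=N/2-cM$ for a listed $c$ is at most $s/\sqrt u$.

For an integer $0\le d\le\sqrt N/3$,

$$\frac{\Pr(Z=N/2-d)}{\Pr(Z=N/2)}=\prod_{i=1}^d\Big(1-\frac{2i-1}{N/2+i}\Big)\ge1-\frac{2d^2}N\ge\frac79 .$$

Also $\Pr(Z=N/2)\ge1/\sqrt{2N}$. So the support of $\mathrm{COUNT}(N,b,M)$ has probability at least $b/(2\sqrt N)$. Conditioning on it proves the lemma. ∎

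A standard coupling turns noisy pulls into exact reads.

**Lemma 3.2.** *Let $x\pm\gamma\in[1/4,3/4]$ and $t=\lfloor1/(64\gamma^2)\rfloor$. An i.i.d. Bernoulli sequence of mean $x+\gamma$ and one of mean $x-\gamma$ can be coupled so that, on an event of probability exactly $1/2$, their first $t$ entries agree.*

*Proof.* The KL divergence between single entries is at most $(2\gamma)^2/(3/16)$. For $t$ entries it is therefore at most $1/3$. By Pinsker's inequality, the total variation distance is at most $\sqrt{1/6}<1/2$. Take a maximal coupling, and use an independent coin to thin the agreement event to probability $1/2$. ∎

## 4 The Lower Bound

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $P\ge1$, $R\ge1$, $m\ge0$, $k\le\lceil n/2\rceil$ and $H\ge384(P+1)n$. Suppose a $P$-pass algorithm has memory $m$ and makes at most $RH$ pulls. Suppose it solves top-$k$ identification, or selection, with probability at least $2/3$ on every Bernoulli instance of INST-complexity at most $H$. Then*

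$$\Phi_P(R,m)\ge c_0\cdot k^{1/2^P}/P^{12}.$$

*This remains true if the passes use different orders, with any joint distribution that is independent of the instance and has uniform marginals.*

### 4.1 The high-level idea

We place one checkpoint in each pass, each slightly earlier in its pass than the previous one. Less than a full pass separates consecutive checkpoints, so some arms of every node do not arrive between them.

Suppose that at checkpoint $j$, few arms of the relevant depth-$j$ node are stored or heavily pulled. Then many of its signs stay hidden until checkpoint $j+1$. By Lemma 3.1, the algorithm is unlikely to have concentrated on the correct child, and the same situation recurs one level down.

### 4.2 The hard distribution

Set

$$Q=P+1,\qquad h=\frac H{24Q}\ge16n,\qquad b=\lceil4\cdot10^6Q^4R\rceil,\qquad g=\big\lceil160\,Q^2\sqrt{1+m/R}\,\big\rceil .$$

Let $b_j=b$ for $0\le j<P$, and let $b_P=g$. Define $N_{P+1}=M_{P+1}=1$ and, for $j=P,\dots,0$,

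$$N_j=(6b_jN_{j+1})^2,\qquad M_j=N_j+b_jM_{j+1}.$$

By downward induction, $M_j\le2N_j$ and $b_jM_{j+1}\le\sqrt{N_j}/3$. Put $\gamma_j=\sqrt{N_j/h}$, so that $\gamma_j\ge6b_j\gamma_{j+1}$.

We assume $2N_0\le k$ and show that the algorithm fails.

> **A hard distribution for $P$-pass random-order streaming MABs**
>
> 1. Take a tree of depth $P+1$ in which each depth-$j$ node has $b_j$ children, numbered from $0$.
> 2. Give the root the value $x_{\rm root}=1/2$. Give child $c$ of a depth-$j$ node $v$ the value $x_v-3c\gamma_{j+1}$.
> 3. Each leaf $v$ owns one arm, of mean $x_v$.
> 4. Each internal node $v$ of depth $j$ owns $N_j$ arms, of means $x_v\pm\gamma_j$. Their signs are drawn from $\mathrm{COUNT}(N_j,b_j,M_{j+1})$, independently for different nodes.
> 5. Let $k_0=1+\sum_{j=0}^PN_j/2$. Add $k-k_0$ arms of mean $1$, and then arms of mean $0$ until there are $n$ arms.

The subtree of a depth-$j$ node has $M_j$ arms. Step 5 is possible because $1\le k_0\le M_0\le k\le(n+1)/2$.

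Let $v_0$ be the root, and let $v_{j+1}$ be the child of $v_j$ named by its pointer.

**Claim 4.1.** *The $k$-th best arm is the arm of the leaf $v_{P+1}$. Moreover, $H_{\rm sel}\le H/2$ and $H_{\rm top}(k)\le H$.*

*Proof.* We have $3b_j\gamma_{j+1}\le\gamma_j/2$. By downward induction, the arms of the proper descendants of a depth-$j$ node $v$ lie within $\gamma_j/2$ of $x_v$, and its whole subtree lies within $\gamma_j$. The subtrees of two children $c\neq c'$ are therefore at distance at least $|c-c'|\gamma_{j+1}$. Since $\gamma_0\le1/4$, all tree arms have means in $[1/4,3/4]$.

Let $c$ be the pointer of $v_j$. Within the subtree of $v_j$, the arms above the subtree of $v_{j+1}$ are its $N_j/2-cM_{j+1}$ plus arms and the $cM_{j+1}$ arms under earlier children. These total $N_j/2$. Summing over $j$ and adding the arms of mean $1$ gives exactly $k-1$ arms above the leaf.

The arms of $v_j$ contribute at most $4N_j/\gamma_j^2=4h$ to $H_{\rm sel}$. The subtrees of the siblings of $v_{j+1}$ contribute at most

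$$2\sum_{d\ge1}\frac{M_{j+1}}{(d\gamma_{j+1})^2}\le7h.$$

The arms of Step 5 contribute at most $16n\le h$. Thus $H_{\rm sel}\le12Qh=H/2$, and (1) finishes the proof. ∎

### 4.3 The formal proof

We tell the algorithm which node owns each arm, and hide only the signs. A correct answer to either task reveals $v_{P+1}$, since its arm is the lowest leaf arm in $\mathrm{TOP}$. So we may assume the algorithm outputs a leaf. By truncating its run, we also enforce its pull and memory bounds on *all* sign vectors, including those outside the support.

**Opaque arms.** For each arm of an internal node of depth $j$, draw reward sequences for both signs using Lemma 3.2, with $t_j=\lfloor h/(64N_j)\rfloor$. Do this independently across arms, and independently of the signs and the orders. The actual rewards come from the sequence of the true sign.

Call the arm *opaque* if the event of Lemma 3.2 occurs. Call it *heavy* once it has been pulled more than $t_j$ times. The sign of an opaque arm does not affect the run until the arm becomes heavy.

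**Checkpoints.** Let $a_j=(Q-j)\lfloor n/Q\rfloor$ for $0\le j\le Q$. Checkpoint $0$ is the start of the run, and checkpoint $Q$ is its end. For $1\le j\le P$, checkpoint $j$ is the moment in pass $j$ just after the $a_j$-th arm has been stored or discarded.

For an internal node $v$ of depth $j$, let $B_v$ be the set of its opaque arms that are among the first $a_j$ arms of pass $j$, but not among the first $a_{j+1}$ arms of pass $j+1$. For $j=0$, "pass $0$" has the order of pass $1$. For $j=P$, the second condition is vacuous. No arm of $B_v$ arrives between checkpoints $j$ and $j+1$.

Put $u_j=N_j/(16Q)$.

**Claim 4.2.** *With probability at least $19/20$, we have $|B_{v_j}|\ge2u_j$ for all $0\le j\le P$.*

*Proof.* The path is independent of the orders and of which arms are opaque, so fix $v=v_j$. Let $Y$ count the opaque arms of $v$ among the first $a_j$ of pass $j$. Let $Y'$ count those among the first $a_{j+1}$ of pass $j+1$. Then $|B_v|\ge Y-Y'$, and

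$$\mathbb E[Y-Y']=\frac{N_j\lfloor n/Q\rfloor}{2n}\ge4u_j.$$

Each of $Y,Y'$ is a sum of $N_j$ indicators with nonpositive covariances, so it has variance at most $N_j/4$. Hence $\mathrm{Var}(Y-Y')\le N_j$, however the two orders are coupled.

By Chebyshev's inequality, $\Pr(|B_v|<2u_j)\le64Q^2/N_j$. Finally, $N_j\ge N_P=36g^2$, so a union bound over the $Q$ depths gives at most $1/20$. ∎

Call an internal depth-$j$ node *exposed* if at least $u_j$ of its arms are heavy or stored at checkpoint $j$. The root is never exposed.

**Claim 4.3.** *In every run, at most $s:=25000\,Q^2R$ nodes of each depth are exposed.*

*Proof.* At most $RH/(t_j+1)\le1536\,QRN_j$ arms of depth $j$ are heavy. At most $m\le RN_P\le RN_j$ arms are stored. Divide the sum by $u_j$. ∎

Call $v_j$ *safe* if it is not exposed and $|B_{v_j}|\ge2u_j$.

**Claim 4.4.** *For $j<P$,*

$$\Pr(v_j\text{ is safe and }v_{j+1}\text{ is exposed})\le\frac1{20Q}.$$

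*Also, $\Pr(v_P\text{ is safe and the output is }v_{P+1})\le1/20$.*

*Proof.* The event $v_j=v$ depends only on the signs of the proper ancestors of $v$. Condition on it, and fix all randomness except the signs of $v$. These signs are still distributed as $\mathrm{COUNT}(N_j,b_j,M_{j+1})$.

Build a reader as follows. It first reads the signs of the non-opaque arms of $v$. It then simulates the algorithm up to checkpoint $j+1$, and reads the sign of an opaque arm of $v$ when that arm becomes heavy. For $j<P$, it lists the exposed children of $v$. For $j=P$, it lists the output leaf if this is a child of $v$.

If $v$ is safe, at least $u_j$ arms of $B_v$ are neither heavy nor stored at checkpoint $j$. They cannot be pulled before checkpoint $j+1$, so their signs stay unread.

For $j<P$, Lemma 3.1 and Claim 4.3 bound the probability by $8s\sqrt Q/b\le1/(20Q)$. For $j=P$, the list has at most one value, and the bound is $8\sqrt Q/g\le1/20$. ∎

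*Proof of Theorem 1.* On the event of Claim 4.2, the root is safe. So either some safe $v_j$ with $j<P$ has an exposed child $v_{j+1}$, or $v_P$ is safe. By Claims 4.2 and 4.4, the success probability is at most $3/20$. By Claim 4.1, this contradicts the guarantee of the algorithm.

Therefore $k<2N_0$. For $j<P$ we have $36b^2N_j=(36b^2N_{j+1})^2$, so

$$N_0=\frac{(36b^2N_P)^{2^P}}{36b^2}.$$

Using $b=O(Q^4R)$ and $N_P=O(Q^4(1+m/R))$, we get

$$k^{1/2^P}\le2\,(6b)^{2-2^{1-P}}N_P=O(Q^{12})\cdot R^{2-2^{1-P}}(1+m/R)=O(P^{12})\cdot\Phi_P(R,m).\qquad∎$$

**Remark 4.5.** The hardness does not come from $H$ being a loose bound. In both tasks, each arm of $v_j$ has gap at most $2\gamma_j$. So every hard instance has INST-complexity at least $Qh/4=H/96$.

The theorem also holds, with a different constant, for algorithms that make $RH$ pulls in expectation. Stopping such an algorithm after $2RH$ pulls leaves success probability at least $1/6>3/20$.

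## 5 The Algorithm

**Theorem 2.** *Let $P\ge1$, $R\ge1$ and $m\ge0$ satisfy $\Phi_P(R,m)\ge k^{1/2^P}$, and let $\delta\in(0,1)$. Given an upper bound $H$ on the INST-complexity, both top-$k$ identification and selection can be solved in a random-order stream with probability at least $1-\delta$, using*

- *at most $P$ passes,*
- *$O(RH\log^3(n/\delta))$ pulls, and*
- *$O(m\log(n/\delta))$ stored arms.*

*If $m\le R$, no arm is ever stored.*

It suffices to treat top-$k$ identification. For selection, run it in parallel for $k$ and $k-1$, with bound $2H$ and error $\delta/2$, and output the difference of the two sets. This is valid by (1). We may assume $H\ge n$, since all gaps are at most $1$.

### 5.1 Description

Let $L=\lceil\ln(8n^4/\delta)\rceil$ and $\Lambda=\lceil\log_4n\rceil$. For each *level* $\ell\in\{0,\dots,\Lambda\}$, set

$$\varepsilon_\ell=\frac{2^\ell}{13\sqrt H},\qquad q_\ell=4^\ell-1 .$$

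Let $X_{i,\ell}$ be the average of a dedicated block of $\lceil L/\varepsilon_\ell^2\rceil=O(LH/4^\ell)$ pulls of arm $i$. In the analysis, all these values are drawn in advance, independently of the order. The algorithm pays for a value the first time it needs it.

For an interval $J$, define

$$A_\ell(J)=\{i:\operatorname{dist}(X_{i,\ell},J)\le3\varepsilon_\ell\},$$

and write $A_\ell(\theta)$ when $J=\{\theta\}$. Let $S_t$ be the set of the first $t$ arms of the stream.

The passes follow a fixed schedule:

$$K_1=k,\qquad K_{p+1}=\sqrt{K_p}/R,\qquad D_p=\sqrt{2LK_p}+L.$$

Let $\lambda_p$ be the largest integer $\lambda\ge0$ with $5q_\lambda\le K_{p+1}$. By induction and by the hypothesis of the theorem,

$$\sqrt{K_P}=\frac{k^{1/2^P}}{R^{1-2^{1-P}}}\le R+m.\tag{2}$$

By the maximality of $\lambda_p$,

$$4^{\lambda_p}>\frac{\sqrt{K_p}}{20R}.\tag{3}$$

Also $\lambda_1\le\Lambda$, and $\lambda_{p+1}\le\lambda_p$ whenever $\lambda_p\ge1$.

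The algorithm maintains a window $J$, a set $U$ of undecided arms, the number $\kappa$ of top arms in $U$, and a finest level $\lambda$.

> **PROBE$(i)$.** For $\ell=\Lambda,\Lambda-1,\dots,\lambda$: obtain $X_{i,\ell}$, and stop if $i\notin A_\ell(J)$.
>
> **UPDATE$(t,D)$.** For $\theta\in J$, let
> $$G(\theta)=\big|\{i\in(U\cap S_t)\setminus A_\lambda(\theta):\mu_i>\theta\}\big|.$$
> Call a multiple $\theta\in J$ of $\varepsilon_0$ *plausible* if it passes both tests:
>
> - *Crowding test:* $|A_\ell(\theta)\cap S_t|\le q_\ell$ for all $\lambda\le\ell\le\Lambda$.
> - *Counting test:* $|G(\theta)-\kappa t/n|\le D+q_\lambda$.
>
> Replace $J$ by the smallest interval that contains all plausible points.
>
> **Main algorithm.** Start with $J=[0,1]$, $U=[n]$ and $\kappa=k$.
>
> 1. For $p=1,\dots,P$, set $\lambda=\lambda_p$ and make one pass:
>    - (a) For $t=1,\dots,n$, PROBE the $t$-th arm. Then call UPDATE$(t,D_p)$ if $t<n$ is a power of two, and UPDATE$(n,0)$ if $t=n$.
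>    - (b) Set $U=A_\lambda(J)$. Set $\kappa$ to $k$ minus the number of arms outside $U$ that lie above $J$. If $\lambda=0$, output the arms above $J$ and stop.
>
>    In pass $P$, if $\lambda_P>0$, store exactly the arms seen so far that belong to $A_\lambda(J)$. In all other passes store nothing.
> 2. For $\lambda=\lambda_P-1,\dots,0$: PROBE all arms, call UPDATE$(n,0)$, and perform Step 1(b).

The algorithm aborts if no point is plausible or if it would exceed its pull or memory bound. We show below that $G$ can be computed from the probes, and that Step 2 pulls only stored arms.

### 5.2 A high-level overview of the analysis

Fewer than $4^\ell$ arms lie within a few $\varepsilon_\ell$ of the true threshold, so this threshold always passes the crowding test. Random order ensures that it also passes the counting test.

Conversely, both ends of the window pass both tests. This leaves only $O(D_p+4^\ell)$ past arms within $3\varepsilon_\ell$ of the window. By random order, the same bound holds until the length of the prefix doubles.

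So level $\ell$ costs about $H(1+D_p/4^\ell)$, up to logarithmic factors. Pass $p$ can therefore afford to descend to $4^\lambda\approx\sqrt{K_p}/R$, which leaves about that many arms undecided.

### 5.3 The formal analysis

Let $\mathcal F$ consist of the sets $\{i:X_{i,\ell}\in I\}$, over all levels $\ell$ and intervals $I$, together with their intersections with $\mathrm{TOP}$. This family is independent of the order and has at most $2n^3$ nonempty members. It contains $[n]$ and every $A_\ell(J)$.

By Propositions 2.1 and 2.2 and a union bound, the following hold with probability at least $1-\delta$.

- **(E1)** $|X_{i,\ell}-\mu_i|\le\varepsilon_\ell$ for all $i$ and $\ell$.
- **(E2)** For all $A\in\mathcal F$ and $t\le n$, with $y=|A|t/n$, we have $\big||A\cap S_t|-y\big|\le\sqrt{2Ly}+L$.

We condition on both events. Since $\sqrt{2Ly}\le y/2+L$, (E2) gives $y/2-2L\le|A\cap S_t|\le3y/2+2L$. Hence

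$$|A\cap S_{t'}|\le6|A\cap S_t|+14L\qquad\text{for all }A\in\mathcal F\text{ and }t'\le2t.\tag{4}$$

**Claim 5.1.** *If $J'\subseteq J$ and $\ell\le\ell'$, then $A_\ell(J')\subseteq A_{\ell'}(J)$.*

*Suppose arm $i$ has been probed with window $J$ and finest level $\lambda$. Then for every $J'\subseteq J$ and $\ell\ge\lambda$, the algorithm knows whether $i\in A_\ell(J')$. If $i\notin A_\ell(J')$, then $\mu_i\notin J'$, and the algorithm knows on which side of $J'$ it lies.*

*Proof.* If $i\in A_\ell(J')$, then by (E1),

$$\operatorname{dist}(X_{i,\ell+1},J)\le3\varepsilon_\ell+\varepsilon_\ell+\varepsilon_{\ell+1}=3\varepsilon_{\ell+1}.$$

Iterating this, and noting that the case $\ell=\ell'$ is immediate, gives the inclusion.

For the second part, either $X_{i,\ell}$ was obtained, or the probe stopped at some $\ell'>\ell$ with $i\notin A_{\ell'}(J)$. In the latter case $i\notin A_\ell(J')$ by the inclusion. In both cases, an estimate at distance more than three times its error bound from an interval determines the side of $\mu_i$. ∎

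Windows only shrink, so Claim 5.1 shows that UPDATE and Step 1(b) can be carried out.

The gap $\mu_{[k]}-\mu_{[k+1]}$ is at least $1/\sqrt H$. So the middle third of $[\mu_{[k+1]},\mu_{[k]}]$ contains a multiple $\theta^*$ of $\varepsilon_0$. Every arm satisfies $|\mu_i-\theta^*|\ge\Delta_i/3$.

**Claim 5.2.** *Suppose that before an update, $\theta^*\in J$ and $\kappa=|U\cap \mathrm{TOP}|$. If the call is UPDATE$(t,D_p)$, suppose also that $\kappa\le K_p$. Then $\theta^*$ is plausible.*

*Proof.* An arm of $A_\ell(\theta^*)$ has $|\mu_i-\theta^*|\le4\varepsilon_\ell$, and thus $\Delta_i\le12\varepsilon_\ell$. There are at most $144\varepsilon_\ell^2H<4^\ell$ such arms. So the crowding test passes.

It follows that $G(\theta^*)$ is within $q_\lambda$ of $|U\cap \mathrm{TOP}\cap S_t|$. For $t=n$, this count equals $\kappa$. For $t<n$, it is within $D_p$ of $\kappa t/n$ by (E2), because $U\cap \mathrm{TOP}\in\mathcal F$. So the counting test passes. ∎

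**Claim 5.3.** *After UPDATE$(t,D)$, for all $\lambda\le\ell\le\Lambda$,*

$$|A_\ell(J)\cap S_t|\le2D+5q_\ell .$$

*Proof.* Write $J=[\alpha,\beta]$. Both endpoints are plausible. By the crowding test, at most $2q_\ell$ arms of $S_t$ lie in $A_\ell(\alpha)\cup A_\ell(\beta)$.

Let $W$ be the set of the remaining arms of $A_\ell(J)\cap S_t$. Each $i\in W$ has $\alpha+3\varepsilon_\ell<X_{i,\ell}<\beta-3\varepsilon_\ell$, so $\alpha<\mu_i<\beta$. Then $i\in U$, because $U$ contains every arm whose mean lies in the window. Also $i\notin A_\lambda(\alpha)$ by Claim 5.1. Thus $i$ is counted by $G(\alpha)$ and not by $G(\beta)$.

An arm counted by $G(\beta)$ and not by $G(\alpha)$ must lie in $A_\lambda(\alpha)\cap S_t$, which has at most $q_\lambda$ arms. By the counting test,

$$|W|\le G(\alpha)-G(\beta)+q_\lambda\le2D+3q_\lambda .$$

Adding the two bounds proves the claim. ∎

Combining Claim 5.3 with (4) and $D_p\ge L$, we obtain the following. If $J$ is the window produced at time $t<n$ of pass $p$, then

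$$|A_\ell(J)\cap S_{t'}|\le26D_p+30q_\ell\qquad\text{for all }t'\le2t\text{ and }\ell\ge\lambda_p.\tag{5}$$

**Lemma 5.4 (Correctness and Memory).** *The algorithm outputs $\mathrm{TOP}$. It stores $O(mL)$ arms, and none if $m\le R$.*

*Proof.* We show by induction that at the start of pass $p$, we have $\theta^*\in J$ and $\kappa=|U\cap \mathrm{TOP}|\le K_p$. This holds for $p=1$.

By Claim 5.2, $\theta^*$ stays in $J$ throughout the pass. At the end, Claim 5.1 places every arm outside the new set $U$ on its correct side of $\theta^*$, so the new $\kappa$ is correct. Claim 5.3 with $D=0$ gives $|U|\le5q_{\lambda_p}\le K_{p+1}$. This completes the induction.

The same argument gives $|U|\le5q_\lambda$ and a correct $\kappa$ after each iteration of Step 2. When $\lambda=0$, the set $U$ is empty and the output is $\mathrm{TOP}$.

Arms are stored only if $\lambda_P>0$. In that case $\sqrt{K_P}/R=K_{P+1}\ge15$, so (2) gives $m\ge14R$ and $\sqrt{K_P}\le2m$. By (5), the number of stored arms is at most

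$$26D_P+30q_{\lambda_P}=O(mL).$$

Since windows shrink, all of $U$ is stored at the end of pass $P$. The probe of an arm outside $U$ stops at a level it has already reached. Hence Step 2 pulls only stored arms. ∎

**Lemma 5.5 (Sample Complexity).** *The algorithm makes $O(RHL^3)$ pulls.*

*Proof.* Level $\Lambda$ costs $n\cdot O(LH/4^\Lambda)=O(LH)$.

Fix a level $\ell<\Lambda$ that is reached in Step 1, and let $p$ be the first pass with $\lambda_p\le\ell$. Later probes use smaller windows, so they obtain no new value at this level.

The updates split pass $p$ into its first arm and $\lceil\log_2n\rceil$ phases. In each phase the window is fixed and the prefix at most doubles. An arm reaches level $\ell$ only if it lies in $A_{\ell+1}(J)$. By (5), level $\ell$ therefore costs

$$O(L)\cdot O(D_p+4^\ell)\cdot O\Big(\frac{LH}{4^\ell}\Big)=O(L^2H)\cdot\Big(1+\frac L{4^\ell}+\frac{\sqrt{LK_p}}{4^\ell}\Big).$$

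Summed over all levels, the first two terms in the parentheses give $O(L)$. By (3), the third term sums to $O(R\sqrt L)$ over the levels of one pass.

Since $K_{p+1}\le\sqrt{K_p}$, we reach $\lambda_p=0$ within $O(\log\log(4k))=O(\sqrt L)$ passes. So Step 1 costs $O(RHL^3)$.

In Step 2, level $\lambda$ is measured on at most $5q_{\lambda+1}$ arms and costs $O(LH)$. This adds $O(L^2H)$ in total. ∎

Lemmas 5.4 and 5.5 prove Theorem 2.

**Remark 5.6.** For $k=1$, Theorem 2 gives a single pass with $O(H\log^3(n/\delta))$ pulls. Unlike the algorithm of [2], it does not need $\Delta_{[2]}$ and has no additive term. Its logarithmic factor is larger, so neither bound dominates the other.

## 6 Conclusion

Together, the two theorems determine the pass complexity of nearly instance-optimal exploration in this setting up to an additive constant.

**Corollary 6.1.** *Fix a constant $a\ge5$. Let $n$ be sufficiently large, $\log n\le k\le\lceil n/2\rceil$ and $H\ge n\log n$. For either task, the least number of random-order passes that allows success probability $2/3$ with memory and overhead at most $\log^an$ is*

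$$\log_2\frac{\log k}{\log\log n}\pm O_a(1).$$

*Proof.* If $2^P\ge\log k/\log\log n$, then $k^{1/2^P}\le\log n$. Theorem 2 with $R=\log n$ and $m=0$ then gives overhead $O(\log^4n)$.

Conversely, we may assume $P\le\log_2\log_2n$, so Theorem 1 applies. It gives $k^{1/2^P}\le(\log n)^{2a+O(1)}$. Taking logarithms twice finishes the proof. ∎

Two questions remain open here. The first is to remove the polylogarithmic gap between Theorems 1 and 2. The second is to find the corresponding trade-off under general matroid constraints [4], where several thresholds share one budget.
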